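# Convergence of Fairness-aware PageRank via Row-wise Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank can divide its mass unevenly among groups of vertices. Wang, Zhou, and Gionis reduce this imbalance by reweighting edges with projected gradient descent. Their main theoretical claim is that the method converges for an explicit range of constant step sizes, and their argument estimates an $n^2\times n^2$ Hessian.

In this paper, we give a simpler proof that uses no Hessian and no smoothness estimate. We write the change in the loss exactly and apply the projection inequality to each row of the transition matrix. For the fairness loss, a few lines give convergence to a global minimum over more than twice the claimed range of step sizes. For the group-adapted loss, we obtain convergence to a stationary point over the whole claimed range. We also show that the original Hessian bound is false, and that the group-adapted limit need not be a local minimum.

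## 1 Introduction

Rankings computed from network structure influence which people and which content receive attention. When the vertices belong to different social groups, one may ask that each group receive a prescribed share of the PageRank mass [13]. An algorithm for this task should come with a guarantee that is easy to verify.

**Fairness via edge reweighting.** Wang, Zhou, and Gionis [14] consider a graph with $n$ vertices, $K$ groups, and restart probability $\gamma$. They minimize a fairness loss $L$, or a group-adapted loss $L_g$, over the weights of the existing edges. Their convergence result [14, Section 5 and Appendices F–G] states that projected gradient descent converges to a stationary point, which is a local minimum, for every constant step size up to $2/C$, where

$$
C=\frac{2(1-\gamma)^2}{K\gamma^2}\left(n+\sqrt n+\sqrt{Kn}\right).
$$

**Smoothness vs. row-wise descent.** The argument in [14] computes all second derivatives, flattens them into a matrix, and bounds three parts of that matrix separately. Each bound uses $\|(I-(1-\gamma)P^{\mathsf T})^{-1}\|_2\le1/\gamma$, which holds for the spectral radius but fails for the operator norm. Local minimality is asserted without a separate argument. We therefore look for a proof that avoids this route.

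**Our approach.** The constraints act on each row separately, so a projected step improves every row to first order. The exact change in $L$ is a weighted average of these improvements plus one square. By Jensen's inequality, the square is at most an average with the same weights. The two terms can then be compared one row at a time.

**Contributions.**

- We derive the gradient, the descent inequality, and global optimality for $L$ from one identity.
- We prove convergence for both losses for all $0<\alpha\le 2/C$, and for larger steps as well.
- We disprove local minimality for $L_g$ and the auxiliary claim that $C$ is a Lipschitz constant, and we give a valid constant.

As in [14], the proofs follow the main text. Appendices A–D contain the complete proof for $L$, and Appendix E adds the case of $L_g$. Appendices F and G contain the corrections, which the convergence proof does not use.

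## 2 Related work

Tsioutsiouliklis et al. [13] introduced group-wise targets for PageRank. More recently, Kariotakis and Konar [9] impose fairness constraints directly on the score vector, and Liu et al. [10] rewire edges. These papers analyze other algorithms, and we know of no other proof of the convergence result of [14].

PageRank optimization is closely related to Markov decision processes, as shown by Fercoq et al. [6]. Fercoq [5] exploits the low rank of the gradient in related ranking problems. Our starting point is the classical resolvent identity, which underlies Schweitzer's perturbation formula [12] and the performance-difference lemma of Kakade and Langford [8].

Comparing policies state by state goes back to Howard [7]. The closest work to ours is that of Liu et al. [11]. They combine state-wise improvement with the performance-difference lemma to analyze projected policy gradient without smoothness, and we borrow this strategy. Their objective is linear in a single occupancy measure.

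The global optimality of stationary points is also a known principle. Agarwal et al. [1] prove it for linear objectives, and Zhang et al. [15] and Barakat et al. [3] prove it for concave utilities. Our optimality argument is a direct instance of that principle. The convergence analysis in [15] takes its step size from a Lipschitz constant of the gradient.

Our analysis adds two steps to these ideas. First, we absorb the quadratic term of the loss row by row. Second, we handle several restart vectors that share one transition matrix.

## 3 Problem definition

### 3.1 Preliminaries

The vertices $1,\dots,n$ are partitioned into nonempty groups $V_1,\dots,V_K$. Let $A$ be the $n\times K$ matrix whose columns are the group indicators $\mathbf 1_k$. We write $X_i$ for row $i$ of a matrix $X$, and $e_i$ for a standard basis vector. Fix $0<\gamma<1$ and set

$$
\beta=1-\gamma,\qquad c=\beta/\gamma,\qquad M_P=\gamma(I-\beta P)^{-1}.
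$$

If $P$ is row stochastic, then so is $M_P=\gamma\sum_{t\ge0}\beta^tP^t$. For a restart distribution $v$, the PageRank vector is given by $p^{\mathsf T}=v^{\mathsf T}M_P$. It is a probability vector with $p\ge\gamma v$.

If the entries of a row vector $w$ sum to zero, then its positive and negative parts each have mass $\|w\|_1/2$. The vector $wA$ also sums to zero, and $\|wA\|_1\le\|w\|_1$. Using $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, we get

$$
\|w\|_\infty,\ \|wA\|_\infty\le\tfrac12\|w\|_1,
\qquad
\|w\|_2^2,\ \|wA\|_2^2\le\tfrac12\|w\|_1^2. \tag{3.1}
$$

### 3.2 Fair and group-adapted PageRank

**Definition 1 (Loss functions [14]).** For a target distribution $\phi$ on the groups, the fairness loss and the group-adapted loss are

$$
L(P)=L(P,v)=\frac1K\|A^{\mathsf T}p-\phi\|_2^2,
\qquad
L_g(P)=\frac1K\sum_{\ell=1}^K L(P,v_\ell),
$$

where $v_\ell=\mathbf 1_\ell/|V_\ell|$.

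**Problem 1 (Edge reweighting [14]).** Given a row-stochastic matrix $P^0$, minimize $L$ or $L_g$ over the set $\mathcal X$ of row-stochastic matrices that vanish wherever $P^0$ does. In the restricted version, $\mathcal X$ also requires $|P_{ij}-P^0_{ij}|\le\delta P^0_{ij}+\epsilon$, for given $\delta,\epsilon\ge0$.

In both versions, $\mathcal X$ is a product of polytopes, one for each row. For the loss $L$, Wang et al. fix $v$ to be uniform [14, Section 3.2].

## 4 Algorithms

For $f\in\{L,L_g\}$, projected gradient descent computes

$$
P^{t+1}=\Pi_{\mathcal X}\bigl(P^t-\alpha\nabla f(P^t)\bigr), \tag{4.1}
$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. This is the update underlying `FairGD` and `AdaptGD`. As in the convergence analysis of [14], gradients and projections are exact.

### 4.1 The gradient

Let $P,Q$ have PageRank vectors $p,q$. Throughout, we write

$$
D=Q-P,\qquad z=A(A^{\mathsf T}p-\phi),\qquad a=cDM_Pz .
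$$

For the restart vector $v_\ell$ we write $p_\ell,q_\ell,a_\ell$, and $\mathbb E$ denotes the average over $\ell=1,\dots,K$.

**Proposition 1.** *For row-stochastic $P$ and $Q$,*

$$
M_Q-M_P=cM_QDM_P=cM_PDM_Q, \tag{4.2}
$$

$$
K\bigl(L(Q)-L(P)\bigr)=2\sum_i q_ia_i+\|(q-p)^{\mathsf T}A\|_2^2. \tag{4.3}
$$

*Moreover, with $y_k=(I-\beta P)^{-1}\mathbf 1_k$,*

$$
\nabla L(P)=\frac{2c}{K}\,p\,(M_Pz)^{\mathsf T}
=\frac{2(1-\gamma)}{K}\sum_{k=1}^K(\mathbf 1_k^{\mathsf T}p-\phi_k)\,p\,y_k^{\mathsf T}. \tag{4.4}
$$

*The gradient of $L_g$ is the average of (4.4) over $v=v_1,\dots,v_K$.*

The proof is in Appendix A. The gradient formulas are Propositions 2 and 3 of [14].

**Interpretation.** The number $a_i$ is the cost, per visit to vertex $i$, of changing row $i$. The gradient weights these costs by the old PageRank vector $p$, whereas (4.3) weights them by the new vector $q$. Once every $a_i$ is known to be nonpositive, this change of weights is harmless.

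### 4.2 The projection

We rescale the row changes and the step size by setting

$$
d_i=c\sqrt n\,\|D_i\|_2,\qquad \alpha_0=\frac{K}{c^2n},\qquad \lambda=\frac{\alpha_0}{\alpha}.
$$

**Proposition 2.** *Let $P,Q\in\mathcal X$.*

*(i) For every row-stochastic $M$, the vector $cD_iM$ sums to zero and has $\ell_1$-norm at most $d_i$. Also, $|a_i|\le d_i$ for every restart vector.*

*(ii) If $Q$ is obtained from $P$ by one step of (4.1), then for every row $i$,*

$$
2p_ia_i\le-\lambda d_i^2\quad\text{if } f=L,
\qquad
2\,\mathbb E[p_{\ell i}a_{\ell i}]\le-\lambda d_i^2\quad\text{if } f=L_g. \tag{4.5}
$$

The proof is in Appendix B.

## 5 Convergence analysis

A matrix $P\in\mathcal X$ is *stationary* for $f$ if $\langle\nabla f(P),Q-P\rangle\ge0$ for all $Q\in\mathcal X$. The following standard fact, proved in Appendix C, reduces convergence to a descent inequality.

**Proposition 3.** *Suppose that, for some $\sigma>0$ and all $t$, the iterates (4.1) satisfy*

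$$
f(P^{t+1})\le f(P^t)-\sigma\|P^{t+1}-P^t\|_F^2 .
$$

*Then every limit point is stationary. Moreover, the whole sequence converges.*

The first conclusion is the form of convergence provided by the textbook result [4] on which [14] relies, and we prove it directly. Only the second conclusion uses an external theorem.

**Theorem 1.** *Consider either version of Problem 1.*

*(a) If $v$ has positive entries and $0<\alpha<2\alpha_0$, then the iterates for $L$ converge to a stationary point, which is a global minimum of $L$ over $\mathcal X$.*

*(b) If $0<\alpha<\alpha_0$, then the iterates for $L_g$ converge to a stationary point. The same holds for $L$ with an arbitrary restart distribution.*

The two parts are proved in Appendices D and E. Since

$$
\frac2C=\frac{K}{c^2(n+\sqrt n+\sqrt{Kn})}<\alpha_0,
$$

both cover every positive step size allowed in [14]. Part (b) omits local minimality for $L_g$ because that assertion is false.

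**Proposition 4.** *There is an instance on three vertices for which the iterates for $L_g$ converge, for every step size, to a point that is not a local minimum.*

Finally, we correct the smoothness estimate, which [14, Appendix F] states for a general restart vector.

**Proposition 5.** *(i) The gradients of $L$ and $L_g$ are Lipschitz on $\mathcal X$ with constant $5c^2n/K\le\frac52C$.*

*(ii) The Hessian of $L$ can have operator norm greater than $C$, even for uniform $v$.*

*(iii) For general $v$, the gradient of $L$ need not be $C$-Lipschitz on $\mathcal X$.*

These propositions are proved in Appendices F and G. The direction used in (ii) leaves $\mathcal X$. We do not decide whether $C$ is a Lipschitz constant on $\mathcal X$ in the special case of uniform $v$, and Theorem 1 does not depend on the answer.

## 6 Conclusion

We proved that fair edge reweighting by projected gradient descent converges at the step sizes proposed by Wang, Zhou, and Gionis. An exact difference formula and a row-wise comparison replace the Hessian analysis. For the fairness loss with a positive restart vector, the same formula shows that the limit is globally optimal. For the group-adapted loss, the limit is stationary but may fail to be locally optimal.

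## A Proof of Proposition 1

We have $M_P^{-1}-M_Q^{-1}=cD$. Multiplying by $M_Q$ on one side and $M_P$ on the other gives (4.2). In particular, $(q-p)^{\mathsf T}=c\,q^{\mathsf T}DM_P$, so $(q-p)^{\mathsf T}z=q^{\mathsf T}a$. Expanding

$$
KL(Q)=\|(A^{\mathsf T}p-\phi)+A^{\mathsf T}(q-p)\|_2^2
$$

now gives (4.3).

This calculation holds for every real matrix $Q$ near $P$. Since $q=p+O(\|D\|_F)$, the right-hand side of (4.3) equals $2c\,p^{\mathsf T}DM_Pz+O(\|D\|_F^2)$. Its linear term gives (4.4). The formula for $L_g$ follows by averaging. ∎

## B Proof of Proposition 2

(i) The row $D_i$ sums to zero, and $c\|D_i\|_1\le d_i$ by Cauchy–Schwarz. Multiplication by $M$ preserves the sum and does not increase the $\ell_1$-norm. Each entry of $z$ is a difference of two numbers in $[0,1]$, so $|a_i|\le\|cD_iM_P\|_1\|z\|_\infty\le d_i$.

(ii) Let $G=\nabla f(P)$. Since $\mathcal X$ is a product, $Q_i$ is the projection of $P_i-\alpha G_i$ onto a convex set containing $P_i$. Thus $\langle P_i-\alpha G_i-Q_i,\,P_i-Q_i\rangle\le0$, that is,

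$$
K\langle G_i,D_i\rangle\le-\frac K\alpha\|D_i\|_2^2=-\lambda d_i^2 .
$$

By (4.4), the left-hand side is $2p_ia_i$ for $L$ and $2\,\mathbb E[p_{\ell i}a_{\ell i}]$ for $L_g$. ∎

## C Proof of Proposition 3

Since $f\ge0$, summing the hypothesis gives $P^{t+1}-P^t\to0$. The update map is continuous, so every limit point is a fixed point of (4.1). By the projection inequality, a fixed point is stationary.

For the second conclusion, we use the semi-algebraic case of [2, Theorem 2.9]:

> Let $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and semi-algebraic, and let $\sigma,b>0$. Suppose that, for every $t$, we have $F(x^{t+1})\le F(x^t)-\sigma\|x^{t+1}-x^t\|^2$, and $F$ has a limiting subgradient at $x^{t+1}$ of norm at most $b\|x^{t+1}-x^t\|$. If $x^t\to\bar x$ and $F(x^t)\to F(\bar x)$ along a subsequence, then the whole sequence converges to $\bar x$.

Take $F=f$ on $\mathcal X$ and $F=+\infty$ elsewhere. The function $f$ is rational and has no pole on the compact polytope $\mathcal X$. This gives the conditions on $F$ and the required subsequence. By the projection inequality,

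$$
\nabla f(P^{t+1})-\nabla f(P^t)-(P^{t+1}-P^t)/\alpha
$$

is a subgradient of $F$ at $P^{t+1}$. Its norm is $O(\|P^{t+1}-P^t\|_F)$ by smoothness and compactness, and the value of the constant is irrelevant. ∎

## D Convergence analysis for $L$

We prove Theorem 1(a). Here $\lambda>1/2$, and every PageRank entry is at least $\gamma\min_jv_j>0$.

**Descent.** Let $Q$ be the iterate after $P$. Since $0<p_i\le1$, inequality (4.5) gives $2a_i\le-\lambda d_i^2$. By (4.2), we have $(q-p)^{\mathsf T}=\sum_iq_i\,cD_iM_P$. We apply Jensen's inequality to the square in (4.3), and then use Proposition 2(i) and (3.1):

$$
K\bigl(L(Q)-L(P)\bigr)
\le\sum_iq_i\Bigl(2a_i+\|cD_iM_PA\|_2^2\Bigr)
\le-\bigl(\lambda-\tfrac12\bigr)\sum_iq_id_i^2 .
$$

As $q_i\ge\gamma\min_jv_j$ and $\sum_id_i^2=c^2n\|D\|_F^2$, Proposition 3 applies.

**Optimality.** Now let $P$ be stationary and let $Q\in\mathcal X$ be arbitrary. Replacing only row $i$ of $P$ by $Q_i$ gives a feasible matrix, so stationarity and (4.4) yield $p_ia_i\ge0$. Hence every $a_i$ is nonnegative, and (4.3) gives $L(Q)\ge L(P)$. ∎

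## E Convergence analysis for $L_g$

We prove Theorem 1(b), where $\lambda>1$. The argument allows arbitrary restart distributions $v_\ell$, so taking them all equal covers $L$ as well.

Let $Q$ be the iterate after $P$, and let $\pi=\mathbb E[p_\ell]$. From (4.5) and $|a_{\ell i}|\le d_i$ we get $d_i\le2\pi_i$.

**Separating each row's effect on its own vertex.** Put $B=cDM_Q$ and $\mu_i=1+B_{ii}$. By (4.2), we have $(q_\ell-p_\ell)^{\mathsf T}=p_\ell^{\mathsf T}B$, that is,

$$
q_{\ell i}=\mu_ip_{\ell i}+\sum_{j\ne i}p_{\ell j}B_{ji}. \tag{E.1}
$$

The factor $\mu_i$ does not depend on $\ell$. It is nonnegative, because $|B_{ii}|\le d_i/2\le1$ by Proposition 2(i) and (3.1).

Let $Q'$ be $Q$ with row $i$ reset to $P_i$. Identity (4.2) gives the Sherman–Morrison relation $M_Q=M_{Q'}+cM_Qe_iD_iM_{Q'}$. Multiplying on the left by $cD_i$ yields $B_i=\mu_i\,cD_iM_{Q'}$. Applying Proposition 2(i) to both expressions for $B_i$, we get

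$$
\|B_i\|_1\le x_i:=\min(1,\mu_i)\,d_i .
$$

Thus $|B_{ii}|\le x_i/2$ by (3.1), and

$$
0\le d_i-x_i\le|B_{ii}|\,d_i\le\pi_ix_i. \tag{E.2}
$$

**Descent.** Let $S=\sum_ix_id_i$, so that $S\le\sum_i\mu_id_i^2$. We average (4.3) over $\ell$ and substitute (E.1). We use (4.5) for the terms containing $\mu_i$, the bound $|a_{\ell i}|\le d_i$ for the terms with $j\ne i$, and Jensen's inequality with (3.1) for the square $\|p_\ell^{\mathsf T}BA\|_2^2$. This gives

$$
K\bigl(L_g(Q)-L_g(P)\bigr)\le-\lambda S+\sum_j\pi_jR_j,
\qquad
R_j=2\sum_{i\ne j}|B_{ji}|\,d_i+\tfrac12x_j^2. \tag{E.3}
$$

It remains to show that $\sum_j\pi_jR_j\le S$. Write $b=|B_{ji}|$. We have $(2b-x_i)x_i\le b^2$, and (E.2) gives $0\le d_i-\pi_ix_i\le x_i$. Hence $(2b-x_i)(d_i-\pi_ix_i)\le b^2$, whatever the sign of $2b-x_i$. Since $2b\le x_j$, it follows that

$$
2|B_{ji}|\,d_i\le x_id_i+B_{ji}^2+\pi_ix_i(x_j-x_i).
$$

Sum over $i\ne j$ and use $\|B_j\|_2^2+\frac12x_j^2\le x_j^2\le x_jd_j$ to obtain $R_j\le S+\sum_i\pi_ix_i(x_j-x_i)$. As $\pi$ is a probability vector,

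$$
\sum_j\pi_jR_j\le S+\Bigl(\sum_i\pi_ix_i\Bigr)^2-\sum_i\pi_ix_i^2\le S .
$$

Finally, $x_i\ge d_i/2$ by (E.2), so (E.3) becomes

$$
K\bigl(L_g(Q)-L_g(P)\bigr)\le-(\lambda-1)S\le-\frac{\lambda-1}{2}\,c^2n\|D\|_F^2 ,
$$

and Proposition 3 applies. ∎

## F Proof of Proposition 4

Take a triangle with three singleton groups and uniform $\phi$. Let $T$ be the cyclic shift matrix, let $P(\theta)=\frac{1+\theta}2T+\frac{1-\theta}2T^{\mathsf T}$, and start from $P^0=P(0)$.

By symmetry, all off-diagonal entries of $\nabla L_g(P^0)$ are equal. Every feasible direction has zero diagonal and zero row sums. Hence $P^0$ is stationary, and the iterates never move.

The matrix $P(\theta)$ is circulant, hence normal, with eigenvalues $1$ and $(-1\pm\mathrm i\sqrt3\,\theta)/2$. Therefore

$$
L_g(P(\theta))=\frac19\Bigl\|M_{P(\theta)}-\tfrac13\mathbf 1\mathbf 1^{\mathsf T}\Bigr\|_F^2
=\frac{8\gamma^2}{9\bigl((2+\beta)^2+3\beta^2\theta^2\bigr)} .
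$$

This is smaller than $L_g(P^0)$ for every $\theta\ne0$. For small $\theta$ the matrix $P(\theta)$ is feasible, also in the restricted problem whenever $\delta+\epsilon>0$. ∎

## G Proof of Proposition 5

(i) Let $d=c\sqrt n\|D\|_F$. By (4.2) and Proposition 2(i), each row of $M_Q-M_P$ sums to zero and has $\ell_1$-norm at most $d$. The same then holds for $(q-p)^{\mathsf T}$. Put $u=M_Pz$ and $u'=M_QA(A^{\mathsf T}q-\phi)$. Then $\|u\|_\infty\le1$, and by (3.1),

$$
\|u'-u\|_\infty\le\|(M_Q-M_P)z\|_\infty+\|(q-p)^{\mathsf T}A\|_\infty\le\tfrac32d .
$$

Consequently,

$$
\|qu'^{\mathsf T}-pu^{\mathsf T}\|_F\le\|q-p\|_2\|u\|_2+\|q\|_2\|u'-u\|_2\le\tfrac52\sqrt n\,d .
$$

Multiplying by $2c/K$ proves the bound for $L$, and averaging proves it for $L_g$.

For the two counterexamples, take $K=2$, $\phi=(0,1)$, and $\gamma=0.15$. Then $C=(1+o(1))c^2n$ as $n\to\infty$.

(ii) Let $v$ be uniform, $P=\mathbf 1e_1^{\mathsf T}$, and $V_2=\{n\}$, so that $p=\gamma v+\beta e_1$. For $D=s\,e_1v^{\mathsf T}$, identity (4.2) gives $q=(1+csq_1)p$. Hence $q=rp$ with $r=1/(1-cp_1s)$, and

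$$
L(P+D)=\tfrac12\bigl[(1-\gamma/n)^2r^2+(\gamma r/n-1)^2\bigr].
$$

The second derivative at $s=0$ tends to $3\beta^2c^2$ as $n\to\infty$. Since $\|e_1v^{\mathsf T}\|_F^2=1/n$, the Hessian has norm at least $(3\beta^2-o(1))c^2n$. This exceeds $2C$ for large $n$.

(iii) Let $n=2m+1$ and $v=e_1$. Group $V_1$ consists of vertex $1$ and $m$ vertices that point only to it. Group $V_2$ consists of $m$ vertices that have only self-loops. For $0<s<\eta<1$, vertex $1$ puts weight $1-\eta$ on itself, weight $(\eta-s)/m$ on each other vertex of $V_1$, and weight $s/m$ on each vertex of $V_2$. These matrices have the same support, so they lie in one unrestricted feasible set.

The PageRank equations give $p_1=1/(1+\beta\eta+\beta cs)$ and $\mathbf 1_1^{\mathsf T}p=(1+\beta\eta-\beta s)p_1$. Therefore

$$
L=\left(\frac{1+\beta\eta-\beta s}{1+\beta\eta+\beta cs}\right)^2 .
$$

As $\eta,s\to0$, the second derivative in $s$ tends to $2(1+2\beta)c^2$. The matrix is affine in $s$, and its derivative has squared Frobenius norm $2/m$. Any Lipschitz constant of $\nabla L$ on $\mathcal X$ is thus at least $(1+2\beta)c^2m=2.7\,c^2m$, whereas $C=(2+o(1))c^2m$. ∎
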